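\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\Sel}{\mathsf{Select}}
\newcommand{\Stop}{\mathsf{stop}}

\title{Optimal Regret for Private Stochastic Online Learning\\ with Feedback Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the regret of stochastic online learning with a feedback graph under pure event-level differential privacy.
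For an undirected graph with $K$ actions and independence number $\alpha$, we give an $\varepsilon$-DP algorithm with regret
\[
 O\left(\sqrt{\alpha T\log\kappa}+\frac{\alpha}{\varepsilon}\log\Bigl(\kappa+\frac{\varepsilon T}{\alpha}\Bigr)\right),
 \qquad \kappa=\frac{eK}{\alpha}.
\]
A lower bound matches this rate up to a universal constant for all $K\ge\alpha\ge2$ and $T\ge\alpha\log^2\kappa/\varepsilon$.
In particular, the minimax regret of private multi-armed bandits is of order $\sqrt{KT}+(K/\varepsilon)\log(e+\varepsilon T/K)$.
The same algorithm attains the optimal gap-dependent rate.
It also applies to directed graphs, with $\alpha$ the size of the largest acyclic set, and there the independence number provably cannot be used instead.
The algorithm explores through an acyclic set drawn from a Gibbs distribution.
A matching argument makes the whole draw as private as the selection of one action, and one log-partition function pays for all privacy-dominated phases.
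\end{abstract}

\section{Introduction}

Feedback graphs \cite{mannor} describe online problems in which playing one action reveals the losses of some others.
The complete graph gives full information, and the graph with only self-loops gives the multi-armed bandit.
Without privacy, the range between them is well understood.
For undirected graphs with $K$ actions and independence number $\alpha$, the minimax regret over $T$ rounds is of order $\sqrt{\alpha T\log(eK/\alpha)}$ \cite{eldowa,chen}.

With pure differential privacy and i.i.d.\ losses, sharp results are available at the two ends.
With full information, the optimal gap-dependent regret is of order $\log K/\dmin+\log K/\varepsilon$ \cite{hu2021,cesari}.
For bandits it is of order $K\log T/\dmin+K\log T/\varepsilon$ \cite{shariff,sajed}.
The minimax regret of private bandits has been placed between
\[
 \Omega\left(\sqrt{KT}+\frac K\varepsilon\right)
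 \qquad\text{and}\qquad
 O\left(\sqrt{KT\log T}+\frac{K\log T}{\varepsilon}\right)
\]
by \cite{azize2022} and \cite{sajed}, respectively.
To our knowledge, the optimal private rate for general graphs has remained open.

Two difficulties arise between the ends.
First, one loss vector affects the estimates of many actions, so the learner cannot afford to publish which actions still look good.
Second, an algorithm that refines its accuracy geometrically pays the same privacy cost in every phase.
The statistical costs form a geometric series, but the privacy costs add up to an extra logarithmic factor.

Our algorithm works in phases, and in each phase it plays only $O(\alpha)$ actions, called observers.
It draws the next observers jointly, as an independent set whose probability decays exponentially in its total empirical loss.
A greedy step then covers any promising action that this set misses.

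The analysis has three parts.
First, the members of a candidate set are evaluated on disjoint rounds, so the score of the whole set has the sensitivity of a single action.
This requires a matching from the new set into the old one.
Second, an exchange argument shows that a Gibbs-distributed set nearly satisfies Hall's condition for every competitor that matters.
The matching requirement therefore discards little probability mass.
Third, the total gap of the sampled set is bounded by a decrement of the log-partition function, and these decrements telescope.

\paragraph{Contributions.}
We prove a regret bound that is optimal up to a universal constant in $K$, $\alpha$, $T$, $\varepsilon$, and $\dmin$ simultaneously, over the range stated in Theorem~\ref{thm:lower}(i).
For every fixed undirected graph other than the complete one, it gives the optimal rate $\alpha\log T/\dmin+\alpha\log T/\varepsilon$ at small gaps and long horizons.
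For directed graphs, we show that the privacy cost at long horizons is governed by the largest acyclic set.
The losses of different actions may be arbitrarily dependent within a round.
The result is information-theoretic, since one step of the algorithm enumerates $K^{O(\alpha)}$ sets.

\section{Related Work}

\paragraph{Online learning with feedback graphs.}
The model is due to Mannor and Shamir \cite{mannor}.
Alon et al.\ \cite{alon} gave bounds for directed graphs in terms of both the largest acyclic set and the independence number.
For stochastic losses, Caron et al.\ \cite{caron} obtained bounds through clique covers, and Buccapatnam et al.\ \cite{buccapatnam} through a covering linear program.
Phased exploration with guarantees in terms of the independence number appears in \cite{cohen,lykouris}.
The factor $\log(eK/\alpha)$ was identified by Eldowa et al.\ \cite{eldowa} and by Chen et al.\ \cite{chen}.
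Our statistical lower bound uses unions of cliques, as \cite{chen} does.

\paragraph{Private bandits.}
Shariff and Sheffet \cite{shariff} proved an $\Omega(K\log T/\varepsilon)$ lower bound for long horizons by group privacy, and our horizon-dependent lower bounds adapt that argument.
Matching gap-dependent algorithms use each observation in only one private computation \cite{sajed,hu2021,azize2022}, as ours does.
Azize et al.\ \cite{azize2025} identified the asymptotic constant for Bernoulli arms.
Graph feedback and privacy are both studied in the thesis of Hu \cite{huthesis}.
We know of no earlier private bound in terms of the independence number.
A reduction to cliques cannot provide one, because a random graph has $\alpha=O(\log K)$ but needs $\Omega(K/\log K)$ cliques to be covered.

\paragraph{Private learning with full information.}
Hu and Mehta \cite{hu2024} asked for the optimal gap-dependent rate on the complete graph.
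After progress by Wu and Wang \cite{wu}, Cesari and Colomboni \cite{cesari} answered the question.
They randomize the prefix of data used in each block and telescope a softmax potential across blocks.
Our Lemma~\ref{lem:potential} extends that potential argument from single actions to acyclic sets, and our random offset has a role similar to their random prefix.
Near-optimal private regret against oblivious adversaries was obtained by Asi et al.\ \cite{asi}.

\paragraph{This work.}
We use the Laplace and exponential mechanisms \cite{dwork,mcsherry}.
We also use knockout tournaments of increasing accuracy \cite{feige,evendar}, a tournament winner as the reference for elimination \cite{karnin}, and confidence levels that decrease over time \cite{audibert,auer}.
The new element is the private sampling of a whole acyclic set, together with the proof that its matching constraint is nearly harmless from one phase to the next.

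\section{Model}

Fix $K\ge2$, a horizon $T\ge1$, and $\varepsilon\in(0,1]$.
The learner knows these parameters and a directed graph $G$ on $[K]$ that contains all self-loops.
Action $i$ \emph{observes} $j$ if $(i,j)$ is an edge.
Let $N(i)$ be the set of actions observed by $i$, and let $N^-(A)$ be the set of actions that observe some member of $A$.

A set of actions is \emph{acyclic} if it induces no directed cycle other than self-loops.
Let $\alpha$ be the largest size of an acyclic set, and let $\kappa=eK/\alpha$.
An undirected edge counts as a cycle of length two.
Hence, for undirected graphs, $\alpha$ is the independence number.

The loss vectors $X_1,X_2,\ldots\in[0,1]^K$ are i.i.d.
In round $t$ the learner plays $I_t$ and sees $X_{t,j}$ for all $j\in N(I_t)$.
Write $\mu_j=\E[X_{1,j}]$, $\mu^*=\min_j\mu_j$, $\Delta_j=\mu_j-\mu^*$, and $\Delta(J)=\sum_{j\in J}\Delta_j$.
Let $\dmin$ be the smallest positive gap; several actions may be optimal.
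The regret is
\[
 \Reg_T=\sum_{t=1}^T\E[\Delta_{I_t}].
\]

\begin{definition}[Event-level pure differential privacy]
An algorithm is $\varepsilon$-DP if replacing one vector in any deterministic loss sequence changes the probability of every action sequence $(I_1,\ldots,I_T)$ by a factor of at most $e^\varepsilon$.
\end{definition}

Throughout, $c$ and $C$ are positive universal constants whose values may change between occurrences.

\section{Algorithm and Main Result}

Let
\[
 \delta_s=100^{-s},\qquad
 \delta_*=\max\left\{\sqrt{\frac{\alpha\log\kappa}{T}},\frac{\alpha}{\varepsilon T}\right\},\qquad
 S=\min\{s\ge0:\delta_s\le\delta_*\}.
\]
The algorithm runs phases $s=0,\ldots,S$ with parameters
\[
 D_s=\lceil K/\alpha\rceil\,100^{S-s+2},\quad
 \lambda_s=\log D_s,\quad
 \beta_s=\frac{\lambda_s}{\delta_s},\quad
 n_s=\left\lceil\max\left\{\frac{2\beta_s}{\varepsilon},\frac{\lambda_s}{\delta_s^2}\right\}\right\rceil.
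\]
We omit the index $s$ when the phase is fixed.

\paragraph{Private selection.}
A call to $\Sel_r$ receives at most $D$ candidate actions, each with a designated action that observes it.
It plays every designated action for $4^rn$ new rounds.
For each candidate $j$, it computes the average loss $\hat\mu_j$ over the rounds of the action designated for $j$.
It returns $j$ with probability proportional to $\exp(-2^r\beta\hat\mu_j)$.
A \emph{call with threshold $v$} is a call to $\Sel_0$ with an additional candidate $\Stop$, for which $\hat\mu_{\Stop}=\mu_{\Stop}=v$.

\paragraph{Observers and cells.}
Phase $s$ starts with a set $O_s$ of \emph{observers}.
Each $i\in O_s$ owns a possibly empty \emph{cell} of at most $D_s$ actions in $N(i)$.
The cells are disjoint, and their union $\cA_s$ is the set of \emph{active} actions.
Unless stated otherwise, the action designated for a candidate is the owner of its cell.

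During the phase, the algorithm builds $O_{s+1}$ and its cells, starting with all active actions unassigned.
To \emph{appoint} $j$ means to add it to $O_{s+1}$ and to assign to its new cell as many unassigned members of $\cA_s\cap N(j)$ as possible, up to $D_{s+1}$.
If $j$ is itself active and unassigned, it is assigned first.
The new observer is \emph{full} if its cell has size $D_{s+1}$.

To construct $O_0$, let $\cA_{-1}=[K]$ and appoint all members of a largest acyclic set $J'_{-1}$.
Then appoint unassigned actions until none remains, so that $\cA_0=[K]$.

\paragraph{One phase.}
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item \emph{Baseline.}
Call $\Sel_0$ on every nonempty cell.
For $r=1,2,\ldots$, while several winners remain, split them into batches of size $D$ (one may be smaller) and call $\Sel_r$ on each batch.
Let $a_s$ be the final winner.
Play the owner of its cell for $n$ new rounds, and let $b$ be the average loss of $a_s$ plus Laplace noise of scale $1/\beta$.

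\item \emph{Sampling an acyclic set.}
Give every observer four \emph{slots}, and play it for $n$ new rounds in each slot.
An acyclic set $J$, possibly empty, is \emph{matchable} if its members can be mapped injectively to slots whose owners observe them.
Fix one such map for every matchable $J$, depending only on $G$, $O_s$, and $J$.
Let $\hat\mu_j^J$ be the average loss of $j$ in its slot.
Draw $U$ uniformly from $[200,201]$, and sample a matchable set $J_s$ with probability proportional to
\[
 \exp\Bigl(\beta\sum_{j\in J}\bigl(b+U\delta-\hat\mu^J_j\bigr)\Bigr).
\]

\item \emph{Screening.}
For each $j\in J_s$, make a call on $\{j\}$ with threshold $b+350\delta$, designating the owner of its slot.
Appoint $j$ if it is returned.
Let $J'_s$ be the set appointed in this step.

\item \emph{Completion.}
Appoint $a_s$ if it is unassigned.
Then visit the old cells in order.
While the current cell has unassigned members, make a call on them with threshold $b+50\delta$.
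If an action is returned, appoint it; if $\Stop$ is returned, move to the next cell.
Actions still unassigned at the end cease to be active.
\end{enumerate}
After phase $S$, the algorithm plays $a_S$.
It halts after round $T$, even in the middle of a phase.

\medskip
For $\Delta>0$, define
\[
 \Gamma(\Delta)=
 \min\left\{\sqrt{\alpha T\log\kappa},\ \frac{\alpha}{\Delta}\log\Bigl(\kappa+\frac{T\Delta^2}{\alpha}\Bigr)\right\}
 +\frac{\alpha}{\varepsilon}\log\Bigl(\kappa+\frac{\varepsilon T}{\alpha}\Bigr).
\]

\begin{theorem}[Private regret with a feedback graph]\label{thm:main}
For every directed graph with all self-loops, the algorithm is $\varepsilon$-DP.
For every i.i.d.\ loss process, it satisfies $\Reg_T\le C\,\Gamma(\dmin)$.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\alpha\ge2$ and $\Delta>0$.
Fix any $\varepsilon$-DP algorithm, and let $\cR$ be the supremum of its regret over i.i.d.\ loss processes with $\dmin\ge\Delta$.
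\begin{enumerate}[label=(\roman*)]
\item Let $G$ be a disjoint union of $\alpha$ cliques, each of size at least $\lfloor K/\alpha\rfloor$.
If $T\ge\alpha\log^2\kappa/\varepsilon$ and $\Delta\le1/(8\log\kappa)$, then $\cR\ge c\,\Gamma(\Delta)$.
\item Let $G$ be any undirected graph.
If $\Delta\le1/(8\alpha)$ and $T\ge(K/(\varepsilon\Delta^2))^2$, then $\cR\ge c\,(1/\Delta+1/\varepsilon)\,\alpha\log T$.
\item Let $G$ be any directed graph.
If $\Delta\le2^{-\alpha-1}$ and $\varepsilon T\ge16^\alpha$, then $\cR\ge c\,\alpha\log(\varepsilon T)/\varepsilon$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) match Theorem~\ref{thm:main}.
Taking $\alpha=K$ and letting $\Delta\to0$ in part (i) gives the following special case.

\begin{corollary}[Private multi-armed bandits]
For $K\ge2$ and $T\ge K/\varepsilon$, the minimax regret of $\varepsilon$-DP stochastic bandits is
\[
 \Theta\left(\sqrt{KT}+\frac K\varepsilon\log\Bigl(e+\frac{\varepsilon T}{K}\Bigr)\right).
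\]
\end{corollary}

\begin{remark}[Directed graphs]
Let $i$ observe $j$ exactly when $j\le i$.
This graph has independence number $1$, but $\alpha=K$.
For small $\varepsilon$, take $K=\lfloor\log_{16}(1/\varepsilon)\rfloor$ and $T=\lceil\varepsilon^{-2}\rceil$.
Part (iii) forces regret $\Omega(\varepsilon^{-1}\log^2(1/\varepsilon))$, whereas $\Gamma$ evaluated with $1$ in place of $\alpha$ is $O(\varepsilon^{-1}\log(1/\varepsilon))$.
Thus Theorem~\ref{thm:main} would be false for directed graphs if stated with the independence number.
\end{remark}

\section{Proofs}

For the upper bound, we analyze all phases as if they ran to completion.
This can only increase the regret.
Define
\[
 \rho_s=\varepsilon/\delta_s+100^{s-S}.
\]
The choice of parameters gives, for $0\le s\le S$,
\begin{equation}\label{eq:params}
 D_s\ge10^4,\qquad
 \frac{\beta_s^2}{n_s}\le\lambda_s\min\Bigl\{1,\frac{\varepsilon}{2\delta_s}\Bigr\},\qquad
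 \frac{\alpha}{D_{s+1}}\le\frac{K}{D_{s+1}}\le\frac{\alpha\rho_s}{100}.
\end{equation}
Moreover, $\rho_{s+1}=100\rho_s$, and
\begin{equation}\label{eq:rho}
 \sum_{0\le s\le S:\ \delta_s\ge\varepsilon}\rho_s\le3.
\end{equation}

\subsection{Auxiliary facts}

Hoeffding's lemma \cite{hoeffding} states that a centered random variable $V$ with values in an interval of length $l$ satisfies $\E e^{tV}\le e^{t^2l^2/8}$.
We also use the deficiency form of Hall's theorem \cite{ore}.
It states that if every set $A$ of left vertices of a finite bipartite graph has at least $|A|-d$ neighbors, then some matching covers all but at most $d$ left vertices.

\begin{lemma}[Exchange]\label{lem:exchange}
If $A$ and $J$ are acyclic, then $A$ and $J\setminus N^-(A)$ are disjoint, and their union is acyclic.
\end{lemma}

\begin{proof}
Self-loops give $A\subseteq N^-(A)$, so the sets are disjoint.
No edge leads from $J\setminus N^-(A)$ into $A$.
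A cycle in the union would therefore lie within one of the two sets.
\end{proof}

\begin{lemma}[Accuracy of selection]\label{lem:select}
Condition on the history before a call to $\Sel_r$, with or without a threshold, and fix a candidate $j'$.
Every candidate $j$ is returned with probability at most $D^{1/2-2^r(\mu_j-\mu_{j'})/\delta}$.
Consequently, if $o$ is the output, then
\[
 \xi=\bigl(2^r(\mu_o-\mu_{j'})/\delta-2\bigr)_+
 \qquad\text{satisfies}\qquad
 \Pb(\xi>x)\le D^{-x}\quad(x\ge0).
\]
\end{lemma}

\begin{proof}
The probability of returning $j$ is at most $\E\exp(-2^r\beta(\hat\mu_j-\hat\mu_{j'}))$.
The difference $\hat\mu_j-\hat\mu_{j'}$ is an average of $4^rn$ independent variables, each in an interval of length at most $2$.
Hoeffding's lemma bounds the expectation by $\exp(-2^r\beta(\mu_j-\mu_{j'})+\beta^2/(2n))$.
Now use $\beta\delta=\lambda$ and \eqref{eq:params}.
A union bound gives $\Pb(\xi>x)\le(D+1)D^{-3/2-x}\le D^{-x}$.
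\end{proof}

\subsection{Privacy}

\begin{proposition}\label{prop:privacy}
The algorithm is $\varepsilon$-DP.
\end{proposition}

\begin{proof}
The losses are accessed only by calls to $\Sel_r$, by the Laplace estimates, and by the draws of $J_s$.
Replace one loss vector used by one of these mechanisms.
In $\Sel_r$, each exponent changes by at most $2^r\beta/(4^rn)\le\varepsilon/2$.
In the draw of $J_s$, the replaced round lies in one slot, and every set $J$ uses that slot for at most one member.
Each exponent therefore changes by at most $\beta/n\le\varepsilon/2$.
In both cases the normalized probabilities change by a factor of at most $e^\varepsilon$.
The density of the Laplace estimate changes by a factor of at most $e^{\beta/n}$.

Fix the offsets $U$ and a sequence of mechanism outputs.
They determine all played actions and the rounds used by each mechanism.
These sets of rounds are disjoint.
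The joint density of the outputs is a product with one factor per mechanism, so replacing one loss vector changes at most one factor.
Integrating over the outputs that produce a given action sequence proves the claim.
\end{proof}

\subsection{Length and accuracy of a phase}

Let $L_s$ be the number of appointments in Step 4 of phase $s$.

\begin{lemma}[Number of plays]\label{lem:loads}
For every $s$, $|O_s|\le3\alpha$.
The non-full observers appointed in Step 4 form an acyclic set, and no non-full member of $J'_s$ observes any of them.
Only members of $O_s$ are played in phase $s$.
If $i$ is played $\ell_in_s$ times, then
\[
 \sum_i(\ell_i-15)_+\le L_s+\frac{C\alpha}{D_s},\qquad
 \sum_i\ell_i\le C\alpha,\qquad
 \sum_i\ell_i^2\le C\alpha D_s^2.
\]
\end{lemma}

\begin{proof}
A non-full observer takes every unassigned active action that it observes.
An action appointed in Step 4 is active and unassigned at that moment.
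Hence no earlier non-full observer observes it, which proves the second assertion.
At most $K/D_{s+1}\le\alpha$ observers are full, and $|J'_s|\le\alpha$.
Thus $|O_{s+1}|\le3\alpha$, and the same argument applies to $O_0$.

For a given observer, tournament levels $0$ and $1$ contribute at most $1+4$ to $\ell_i$, and the estimate $b$ contributes at most $1$.
Steps 2 and 3 contribute at most $4$ each, and a call returning $\Stop$ in Step 4 contributes at most $1$.
These contributions total $15$.

The other calls in Step 4 contribute at most $D$ per observer and at most $L_s\le3\alpha$ in total.
A tournament level $r\ge2$ that takes place has at most $6\alpha/D^{r-1}$ entrants.
They have distinct owners, and each contributes $4^r$.
Since $\sum_{r\ge2}4^rD^{1-r}\le C/D$, the first two inequalities follow.
For the third, the triangle inequality gives
\[
 \Bigl(\sum_i\ell_i^2\Bigr)^{1/2}\le(15+D)\sqrt{3\alpha}+\sum_{r\ge2}4^r\sqrt{6\alpha/D^{r-1}}\le CD\sqrt\alpha.\qedhere
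\]
\end{proof}

Define
\[
 m_s=\min_{j\in\cA_s}\mu_j,\qquad
 Y_s=\frac{\mu_{a_s}-m_s+|b-\mu_{a_s}|}{\delta_s},\qquad
 \cE_s=\{m_s=\mu^*,\ Y_s\le30\}.
\]
The event $\cE_s$ is determined by the end of Step 1, and on it $|b-\mu^*|\le30\delta_s$.
For $i\in O_{s+1}$, let $x_i=(\Delta_i/\delta_s-400)_+$.

\begin{lemma}[Accuracy]\label{lem:accuracy}
For $0\le s\le S$,
\[
 \Pb(\cE_s^c)\le2D_s^{-12},\qquad
 \E\bigl[\Delta_{a_s}^6\bigr]\le C\delta_s^6,\qquad
 \E\Bigl[\sum_{i\in O_{s+1}}x_i^6\Bigr]\le C\alpha D_s^{-12}.
\]
\end{lemma}

\begin{proof}
At tournament level $r$, apply Lemma~\ref{lem:select} to the batch containing a best entrant $j'$, and call the resulting variable $\xi_r$.
Set $\xi_r=0$ if the level does not take place.
Then $\mu_{a_s}-m_s\le\delta(4+\sum_r2^{-r}\xi_r)$.
Successive conditioning gives
\[
 \E\exp\Bigl(\frac\lambda2\sum_r2^{-r}\xi_r\Bigr)\le\prod_{r\ge0}(1-2^{-r-1})^{-1}<4.
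\]
Given the tournament, Hoeffding's lemma and the Laplace moment generating function give
$\E e^{\beta|b-\mu_{a_s}|/2}\le2\cdot\frac43\,e^{\lambda/32}$.
Therefore $\E D^{Y_s/2}\le12D^{2+1/32}\le D^3$, and
\begin{equation}\label{eq:Y}
 \Pb(Y_s>30+x)\le D^{-12-x/2}\qquad(x\ge0).
\end{equation}

Fix a best active action.
It ceases to be active only if $\Stop$ is returned in a Step 4 call in which it is a candidate.
There are at most $D$ such calls.
When $Y_s\le30$, their threshold is at least $m_s+20\delta$, so each returns $\Stop$ with probability at most $D^{-19}$.
Hence $\Pb(m_{s+1}>m_s)\le2D^{-12}$.
Summing over earlier phases and using \eqref{eq:Y} proves the first claim.

The winner $a_s$ always remains active, so
\[
 0\le m_{s+1}-m_s\le\delta_s\bigl(30\,\I\{m_{s+1}>m_s\}+(Y_s-30)_+\bigr).
\]
The $L^6$ norm of the right side is at most $C\delta_sD_s^{-2}$.
This quantity grows by a factor of $100$ per phase.
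By Minkowski's inequality,
\[
 W_s=\frac{m_s-\mu^*}{\delta_s}+(Y_s-30)_+
 \qquad\text{satisfies}\qquad
 \E W_s^6\le CD_s^{-12}.
\]
Both $\mu_{a_s}$ and $b$ are at most $\mu^*+(30+W_s)\delta$.
This proves the second claim and shows that $x_{a_s}\le W_s$ if $a_s$ is appointed.

Every other new observer $i$ is the output of a call with threshold at most $b+350\delta$.
Lemma~\ref{lem:select} with $j'=\Stop$ gives $x_i\le W_s+(\xi-18)_+$, where $\E(\xi-18)_+^6\le CD^{-18}$ conditionally on the past.
A phase makes at most $7\alpha$ calls with a threshold.
Summing over them proves the third claim.
\end{proof}

\subsection{The acyclic-set potential}

Call an action $j$ \emph{$s$-good} if $\Delta_j\le100\delta_s$, and \emph{$s$-far} if $\Delta_j>300\delta_s$.
For a set $J$, define its deficiency
\[
 d_s(J)=\max\bigl\{|A|-4\,|N^-(A)\cap J|:\ A\text{ is an acyclic set of $s$-good actions}\bigr\}.
\]
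It lies in $[0,\alpha]$.
Write $d_s=d_s(J'_s)$.
Since $J'_{-1}$ is a largest acyclic set, Lemma~\ref{lem:exchange} gives $d_{-1}=0$.

For the next lemma, fix a phase $s$, and condition on $U$ and on a history up to the end of Step 1 for which $\cE_s$ holds.
Then
\[
 u=U+(b-\mu^*)/\delta\in[170,231].
\]
Define $w_j=D^{u-\Delta_j/\delta}$ and $w(J)=\prod_{j\in J}w_j$.
These are the weights of Step 2 with true means in place of averages.
They satisfy
\begin{equation}\label{eq:weights}
 w_j\le D^{231}\ \text{ always},\qquad
 w_j\ge D^{70}\ \text{ if $j$ is $s$-good},\qquad
 w_j\le D^{-69}\ \text{ if $j$ is $s$-far}.
\end{equation}
Let $Z=\sum_Jw(J)$ and $\nu(J)=w(J)/Z$, where $J$ ranges over \emph{all} acyclic sets.
Let $Q$ be the conditional law of $J_s$, averaged over the losses of Step 2.

\begin{lemma}[Comparison with the unconstrained distribution]\label{lem:compare}
Let $h_s=\lambda_s(232\,d_{s-1}+\alpha\rho_s)$.
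Then $Q(J)\le e^{h_s}\nu(J)$ for every $J$.
Hence, for every real function $f$,
\begin{equation}\label{eq:transfer}
 \E_Qf\le h_s+\log\E_\nu e^f.
\end{equation}
\end{lemma}

\begin{proof}
Let $Z'$ be the total weight of the matchable sets, and let $\nu'=w/Z'$ on those sets.
For matchable $J$, put $\zeta(J)=\beta\sum_{j\in J}(\mu_j-\hat\mu_j^J)$.
Distinct members use distinct slots.
Thus $\zeta(J)$ is a sum of at most $\alpha n$ independent centered variables, each in an interval of length $\beta/n$, and $\E e^{\pm2\zeta(J)}\le e^{\alpha\beta^2/(2n)}$.
Convexity of $x\mapsto1/x$ and the Cauchy--Schwarz inequality give
\[
 Q(J)=\nu'(J)\,\E\frac{e^{\zeta(J)}}{\sum_H\nu'(H)e^{\zeta(H)}}
 \le\nu'(J)\sum_H\nu'(H)\,\E e^{\zeta(J)-\zeta(H)}
 \le\nu'(J)\,e^{\alpha\beta^2/(2n)}.
\]

It remains to bound $Z/Z'$.
Given an acyclic set $J$, let $J^{(3)}$ consist of its members that are not $(s-1)$-good.
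These members are $s$-far.
Every member of $J'_{s-1}$ owns four slots.
By Hall's theorem, $J\setminus J^{(3)}$ therefore splits into a matchable set $J^{(1)}$ and a set $J^{(2)}$ of size at most $d_{s-1}$.
By \eqref{eq:weights},
\[
 w(J)\le w(J^{(1)})\,D^{232d_{s-1}}\,D^{-|J^{(2)}|}\,D^{-|J^{(3)}|}.
\]
Since $\sum_{B\subseteq[K]}D^{-|B|}\le e^{K/D}$, summation gives $Z\le Z'D^{232d_{s-1}}e^{2K/D}$.
By \eqref{eq:params}, $\alpha\beta^2/(2n)+2K/D\le\alpha\lambda\rho_s$.
This proves the pointwise bound, and \eqref{eq:transfer} follows from Jensen's inequality.
\end{proof}

\begin{lemma}[The deficiency stays small]\label{lem:deficiency}
For $0\le s\le S$, $\E d_s\le3\alpha\rho_s$ and $\E L_s\le C\alpha\rho_s$.
\end{lemma}

\begin{proof}
Work first under the conditioning of Lemma~\ref{lem:compare}.
Fix an acyclic set $A$ of $s$-good actions and a set $B$.
On the acyclic sets $J$ with $N^-(A)\cap J=B$, the map $J\mapsto A\cup(J\setminus B)$ is injective.
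By Lemma~\ref{lem:exchange}, its values are acyclic, and it multiplies weights by $w(A)/w(B)$.
Hence
\[
 \nu\bigl(N^-(A)\cap J=B\bigr)\le\frac{w(B)}{w(A)}\le D^{231|B|-70|A|}.
\]
Bounding the maximum in the definition of $d_s(J)$ by a sum, we obtain
\[
 \E_\nu D^{64d_s(J)}
 \le\sum_{A,B}D^{64|A|-256|B|}\,D^{231|B|-70|A|}
 =\sum_{A,B}D^{-6|A|-25|B|}\le e^{2K/D}.
\]
Let $F(J)$ be the number of $s$-far members of $J$.
Deleting $B$ shows that $\nu(B\subseteq J)\le w(B)$.
Summing over sets $B$ of $s$-far actions gives $\E_\nu D^{64F(J)}\le\sum_BD^{-5|B|}\le e^{K/D}$.
By \eqref{eq:transfer}, each of $\E_Qd_s(J)$ and $\E_QF(J)$ is at most $(232d_{s-1}+2\alpha\rho_s)/64$.

The threshold in Step 3 is at least $\mu^*+320\delta$.
A member that is not $s$-far is therefore rejected with probability at most $D^{-19}$.
Each rejection increases the deficiency by at most $4$.
The conditional expectation of $d_s$ is thus at most
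\[
 \tfrac5{64}(232d_{s-1}+2\alpha\rho_s)+4\alpha D^{-19}\le19d_{s-1}+\alpha\rho_s.
\]
On $\cE_s^c$, use $d_s\le\alpha$.
Lemma~\ref{lem:accuracy} then gives $\E d_s\le19\,\E d_{s-1}+2\alpha\rho_s$.
Since $d_{-1}=0$ and $\rho_s=100\rho_{s-1}$, induction proves the first claim.

Now consider the observers appointed in Step 4.
At most $K/D_{s+1}$ of them are full.
Let $A$ consist of those that are $s$-good and not full.
By Lemma~\ref{lem:loads}, $A$ is acyclic and every member of $N^-(A)\cap J'_s$ is full.
Hence $|A|\le d_s+4K/D_{s+1}$.

On $\cE_s$, the winner $a_s$ is $s$-good and the threshold of Step 4 is at most $\mu^*+80\delta$.
Each of the at most $6\alpha$ calls then returns an action that is not $s$-good with probability at most $D^{-18}$.
On $\cE_s^c$, use $L_s\le3\alpha$.
Adding these bounds and using \eqref{eq:params} proves the second claim.
\end{proof}

\begin{lemma}[Cumulative gap of the sampled sets]\label{lem:potential}
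\[
 \sum_{0\le s\le S:\ \delta_s\ge\varepsilon}\beta_s\,\E\bigl[\Delta(J_s)\,\I\{\cE_s\}\bigr]\le C\alpha\lambda_0.
\]
\end{lemma}

\begin{proof}
Define the deterministic function
\[
 \Phi(y,z)=\log\sum_{J\text{ acyclic}}e^{y|J|-z\Delta(J)}.
\]
It is nonnegative, nondecreasing in $y$, and nonincreasing in $z$.
Taking $f(J)=\beta_s\Delta(J)/2$ in \eqref{eq:transfer} gives
\[
 \frac{\beta_s}{2}\E_Q\Delta(J)\le h_s+g_s(u),
 \qquad
 g_s(u)=\Phi(u\lambda_s,\beta_s/2)-\Phi(u\lambda_s,\beta_s)\ge0.
\]
Given the history before $U$ is drawn, $u$ has density at most $1$, and on $\cE_s$ it lies in $[170,231]$.
By Lemma~\ref{lem:deficiency}, $\E h_s\le C\alpha\lambda_0\rho_s$.
Therefore
\begin{equation}\label{eq:onephase}
 \frac{\beta_s}{2}\E\bigl[\Delta(J_s)\,\I\{\cE_s\}\bigr]\le C\alpha\lambda_0\rho_s+\int_{170}^{231}g_s(u)\,du.
\end{equation}

For $s\ge1$, we have $\lambda_s\le\lambda_{s-1}\le2\lambda_s$, and hence $\beta_s/2\ge\beta_{s-1}$.
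Thus $\Phi(u\lambda_s,\beta_s/2)\le\Phi(u\lambda_{s-1},\beta_{s-1})$.
For every fixed $u\in[170,231]$, the sum over phases telescopes:
\[
 \sum_{s=0}^Sg_s(u)\le\Phi(231\lambda_0,0)
 \le\log\sum_{|J|\le\alpha}D_0^{232\alpha-|J|}
 \le232\alpha\lambda_0+\frac K{D_0}\le233\alpha\lambda_0.
\]
Sum \eqref{eq:onephase} over $s$ and use \eqref{eq:rho}.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy is Proposition~\ref{prop:privacy}.
Let $R_s$ be the expected regret in phase $s$.
Either $S=0$ or $\delta_S>\delta_*/100$, so
\begin{equation}\label{eq:lambda}
 \lambda_s\le C\log(\kappa+\delta_s/\delta_*),\qquad
 \lambda_0\le C\log(\kappa+\varepsilon T/\alpha).
\end{equation}
By Lemma~\ref{lem:loads}, $R_0\le C\alpha n_0\le C\alpha\lambda_0/\varepsilon$.

Fix $0\le s<S$, and let $\ell_i$ refer to phase $s+1$.
Lemma~\ref{lem:accuracy} and H\"older's inequality give $\E\sum_ix_i^2\le C\alpha D_s^{-4}$.
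By the Cauchy--Schwarz inequality and Lemma~\ref{lem:loads},
\begin{equation}\label{eq:excess}
 \E\sum_{i\in O_{s+1}}\ell_ix_i^p
 \le CD_{s+1}\sqrt\alpha\,\Bigl(\E\sum_ix_i^{2p}\Bigr)^{1/2}\le\frac{C\alpha}{D_s}
 \qquad(p=1,3).
\end{equation}
Since $\Delta_i\le(400+x_i)\delta_s$ and $\sum_i\ell_i\le C\alpha$, it follows that
\begin{equation}\label{eq:moments}
 \E\sum_{i\in O_{s+1}}\ell_i\Delta_i^p\le C\alpha\delta_{s+1}^p\qquad(p=1,3).
\end{equation}

\paragraph{Privacy-dominated phases.}
Suppose that $\delta_{s+1}\ge\varepsilon$, so that $n_{s+1}\le C\beta_s/\varepsilon$.
Write $\Delta_i=\min\{\Delta_i,400\delta_s\}+\delta_sx_i$.
Then
\[
 \sum_i\ell_i\Delta_i
 \le15\sum_{i\in J'_s}\min\{\Delta_i,400\delta_s\}
 +400\delta_s\Bigl(15L_s+\sum_i(\ell_i-15)_+\Bigr)
 +\delta_s\sum_i\ell_ix_i.
\]
The sum over $J'_s$ is at most $\Delta(J_s)$ on $\cE_s$, and at most $400\alpha\delta_s$ otherwise.
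Lemmas~\ref{lem:loads}, \ref{lem:accuracy}, and \ref{lem:deficiency}, together with \eqref{eq:excess}, yield
\[
 R_{s+1}\le\frac C\varepsilon\Bigl(\beta_s\E\bigl[\Delta(J_s)\,\I\{\cE_s\}\bigr]+\alpha\lambda_s\rho_s\Bigr).
\]
By Lemma~\ref{lem:potential} and \eqref{eq:rho}, these phases contribute at most $C\alpha\lambda_0/\varepsilon$ in total.

\paragraph{Statistically dominated phases.}
If $\delta_s<\varepsilon$, then $s\ge1$ and $n_s\le3\lambda_s/\delta_s^2$.
Every gap satisfies $\Delta_i\le\Delta_i^3/\dmin^2$.
Thus \eqref{eq:moments} gives
\[
 R_s\le C\alpha\lambda_s\min\bigl\{1/\delta_s,\ \delta_s/\dmin^2\bigr\}.
\]
Using the first term of the minimum and $\lambda_s\le C(\log\kappa+S-s)$, the sum over these phases is at most
\[
 C\alpha\log\kappa/\delta_S\le C\alpha\log\kappa/\delta_*\le C\sqrt{\alpha T\log\kappa}.
\]
Alternatively, \eqref{eq:lambda} gives $\lambda_s\le C\log(\kappa+\dmin/\delta_*)+C(\log(\delta_s/\dmin))_+$.
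The minimum equals $\dmin^{-1}\min\{\dmin/\delta_s,\delta_s/\dmin\}$, which decays geometrically on both sides of $\delta_s=\dmin$.
The sum is therefore also at most
\[
 \frac{C\alpha}{\dmin}\log\Bigl(\kappa+\frac{\dmin}{\delta_*}\Bigr)
 \le\frac{C\alpha}{\dmin}\log\Bigl(\kappa+\frac{T\dmin^2}{\alpha}\Bigr).
\]

\paragraph{Final rounds.}
By Lemma~\ref{lem:accuracy} and $\Delta_i\le\Delta_i^2/\dmin$, playing $a_S$ costs at most $CT\min\{\delta_*,\delta_*^2/\dmin\}$.
If $\delta_*=\alpha/(\varepsilon T)$, this is at most $C\alpha/\varepsilon$.
Otherwise it is at most $C\min\{\sqrt{\alpha T\log\kappa},\alpha\log\kappa/\dmin\}$.
Adding all contributions and using \eqref{eq:lambda} proves the theorem.
\end{proof}

\subsection{Proof of the lower bounds}

Fix an $\varepsilon$-DP algorithm, and let $\cR$ be as in Theorem~\ref{thm:lower}.

\begin{lemma}[Private change of measure]\label{lem:group}
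Obtain a loss process $P'$ from $P$ by altering coordinate $j$, independently in each round, with conditional probability at most $p$ given that round's loss vector.
Then every action prefix in which $j$ is observed at most $n$ times is at least $e^{-\varepsilon pn}$ times as likely under $P'$ as under $P$.
\end{lemma}

\begin{proof}
Fix the prefix and the original losses.
The probability of the prefix depends only on the entries that it observes.
If $M$ of those entries are altered, privacy shows that this probability is multiplied by at least $e^{-\varepsilon M}$.
Since $\E M\le pn$, Jensen's inequality proves the claim.
\end{proof}

We also use a direct calculation.
For $\gamma\le1/8$, the likelihood ratio $\Lambda$ of $n$ independent Bernoulli$(\frac12-\gamma)$ variables against $n$ independent Bernoulli$(\frac12+\gamma)$ variables satisfies, under the latter law,
\begin{equation}\label{eq:chi}
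 \E\Lambda^2=\E\Lambda^{-1}=\Bigl(1+\frac{16\gamma^2}{1-4\gamma^2}\Bigr)^n\le e^{18\gamma^2n}.
\end{equation}

\begin{lemma}[Dependence on the horizon]\label{lem:horizon}
Let $v_1,\ldots,v_\alpha$ be distinct actions.
Let $\gamma\ge\Delta$, $\gamma_1=0$, and $\gamma_2,\ldots,\gamma_\alpha\in[\gamma,1/8]$.
Let $P$ have independent Bernoulli coordinates, with mean $\frac12+\gamma_k$ at $v_k$ and mean $1$ elsewhere.
Suppose that $\sum_{k:\,v_k\in N(i)}\gamma_k\le2\Delta_i$ for every action $i$.
Then
\[
 \cR\ge\frac{c\alpha}{\varepsilon}\log\Bigl(1+\frac{\varepsilon\gamma T}{\alpha}\Bigr).
\]
If $\gamma_2=\cdots=\gamma_\alpha=\gamma$, then also $\cR\ge(c\alpha/\gamma)\log(1+\gamma^2T/\alpha)$.
\end{lemma}

\begin{proof}
Let $\tau_k$ count the rounds in which $v_k$ is observed.
The hypothesis gives $\sum_k\gamma_k\E_P\tau_k\le2\cR$, so $\gamma_k\E_P\tau_k\le4\cR/\alpha$ for some $k\ge2$.
Let $n=\lfloor8\cR/(\alpha\gamma_k)\rfloor$ and $E=\{\tau_k\le n\}$.
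Markov's inequality gives $P(E)\ge1/2$.
If $n>T/2$, then $\cR\ge\gamma T/8$, and both claims follow from $\log(1+x)\le x$.

Otherwise, let $P'$ lower the mean of $v_k$ to $\frac12-\gamma_k$.
All other actions then have gap at least $\gamma$, so $\cR\ge\gamma TP'(E)/2$.
We can obtain $P'$ by changing each loss $1$ of $v_k$ to $0$ with probability at most $4\gamma_k$.
Lemma~\ref{lem:group} gives $P'(E)\ge\frac12e^{-32\varepsilon\cR/\alpha}$.
Thus $y=\varepsilon\cR/\alpha$ satisfies $ye^{32y}\ge\varepsilon\gamma T/(4\alpha)$.
The first claim follows because $e^{33y}\ge1+ye^{32y}$.

For the second claim, draw the successive observed losses of $v_k$ in advance.
The event $E$ depends on them only through the first $n$.
By the Cauchy--Schwarz inequality and \eqref{eq:chi},
\[
 P'(E)\ge P(E)^2/\E_P\Lambda^{-1}\ge\tfrac14e^{-144\gamma\cR/\alpha}.
\]
Conclude in the same way with $y=\gamma\cR/\alpha$.
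\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (ii), apply Lemma~\ref{lem:horizon} to a largest independent set, with $\gamma_k=\Delta$ for $k\ge2$.
The hypothesis holds because actions outside the set have gap $1/2$ and $\alpha\Delta\le1$.
Both $\varepsilon\Delta T/\alpha$ and $\Delta^2T/\alpha$ are at least $\sqrt T$.

For (iii), order a largest acyclic set so that $v_k$ observes $v_l$ only if $l\le k$.
Take $\gamma_k=2^{k-\alpha-3}$ for $k\ge2$ and $\gamma=2^{-\alpha-1}$.
Summing the geometric series verifies the hypothesis.
Moreover, $\varepsilon\gamma T/\alpha\ge\varepsilon T/4^\alpha\ge\sqrt{\varepsilon T}$.

For (i), take one action from each clique.
Lemma~\ref{lem:horizon} with equal gaps, first $\gamma=1/8$ and then $\gamma=\Delta$, gives
\begin{equation}\label{eq:horizonterms}
 \cR\ge\frac{c\alpha}{\varepsilon}\log\Bigl(1+\frac{\varepsilon T}{\alpha}\Bigr)
 +\frac{c\alpha}{\Delta}\log\Bigl(1+\frac{T\Delta^2}{\alpha}\Bigr).
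\end{equation}
It remains to obtain the terms involving $\kappa$.
Let $q=\lfloor K/\alpha\rfloor$, and let $\tau_k$ count the plays in clique $k$.

\paragraph{Statistical term.}
Let $\gamma=\max\{\Delta,\frac18\sqrt{\alpha\log\kappa/T}\}\le1/8$.
Let $P$ have independent Bernoulli coordinates, with mean $\frac12$ at one action of the first clique and $\frac12+\gamma$ elsewhere.
Put $n=\lfloor4\cR/(\alpha\gamma)\rfloor$.
For some $k\ge2$, the event $E=\{\tau_k\le n\}$ has $P(E)\ge1/2$.
For $j$ in clique $k$, let $P_j$ lower the mean of $j$ to $\frac12-\gamma$.

Suppose that $\cR<\gamma T/8$.
Then $n\le T/4$, and so $P_j(E)\le1/6$ for every such $j$.
Let $\Lambda_j$ be the likelihood ratio of the first $n$ observations of $j$, and let $\bar\Lambda$ be the average of these ratios over the clique.
They are independent under $P$, so \eqref{eq:chi} gives
\[
 \frac13\le\bigl|\operatorname{Cov}_P(\bar\Lambda,\I\{E\})\bigr|\le\frac12\sqrt{\frac{e^{18\gamma^2n}-1}{q}}.
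\]
Hence $72\gamma\cR/\alpha\ge\log(1+4q/9)\ge c\log\kappa$.
In either case,
\begin{equation}\label{eq:stat}
 \cR\ge c\min\Bigl\{\gamma T,\frac{\alpha\log\kappa}{\gamma}\Bigr\}
 \ge c\min\Bigl\{\sqrt{\alpha T\log\kappa},\frac{\alpha\log\kappa}{\Delta}\Bigr\}.
\end{equation}

\paragraph{Privacy term.}
We show that $\cR\ge c\alpha\log\kappa/\varepsilon$.
If $q<16$, this follows from \eqref{eq:horizonterms} and $\varepsilon T\ge\alpha$.
Otherwise, set $\gamma=1/(8\log\kappa)$ and $n=\lfloor\log(q/4)/\varepsilon\rfloor$.
Then $c\log\kappa/\varepsilon\le n\le\log\kappa/\varepsilon\le T/2$.
For a choice $v$ of one action $v_k$ per clique, let $P_v$ have constant losses: $\frac12-\gamma$ at $v_1$, $\frac12$ at $v_2,\ldots,v_\alpha$, and $1$ elsewhere.

Suppose that $P_v(\tau_k\le n)\ge1/2$ for some $v$ and some $k\ge2$.
Replace the loss of $v_k$ by $0$ with probability $4\gamma$ in each round, which makes $v_k$ optimal by a margin $\gamma$.
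By Lemma~\ref{lem:group}, the event $\{\tau_k\le n\}$ still has probability at least $\frac12e^{-4\gamma\varepsilon n}\ge1/4$.
Thus $\cR\ge\gamma T/8\ge\alpha\log\kappa/(64\varepsilon)$.

Otherwise, $\E_{P_v}\min\{\tau_k,n\}\ge n/2$ for all $v$ and all $k\ge2$.
Fix $k\ge2$, and let $H_j$ count the plays of $j$ among the first $n$ plays in clique $k$.
Let $P_\circ$ be obtained from $P_v$ by setting the loss of $v_k$ to $1$; this process does not depend on $v_k$.
Apply Lemma~\ref{lem:group} with $p=1$ to the prefixes ending at each of the first $n$ plays in the clique.
This gives $\E_{P_v}H_{v_k}\le e^{\varepsilon n}\E_{P_\circ}H_{v_k}$.
The average of the right side over $v_k$ is at most $e^{\varepsilon n}n/q\le n/4$.
For uniformly random $v$, every clique $k\ge2$ therefore receives at least $n/4$ expected plays with loss $1$.
Hence $\cR\ge(\alpha-1)n/8\ge c\alpha\log\kappa/\varepsilon$.

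Combining this bound with \eqref{eq:horizonterms} and \eqref{eq:stat} proves (i).
\end{proof}

\section{Why One Logarithm Suffices}

Steps 1 and 4 already avoid a polynomial dependence on $K$.
They publish only $O(\alpha)$ selections per phase, and each uses its own rounds.
The proof of \eqref{eq:moments} does not need Steps 2 and 3, and it bounds every privacy-dominated phase by $C\alpha\lambda_s/\varepsilon$.
There can be order $\log(1/\varepsilon)$ such phases, so this bound alone misses the optimal rate by that factor.

The Gibbs distribution ties the phases together.
Its sample has a large total gap only when much of the partition function sits on sets with a large total gap.
Those sets lose their weight as $\beta_s$ grows, so they cannot be charged again.
The total available charge is the initial log-partition function, which is of order $\alpha\lambda_0$.

The random offset $U$ lets this argument use a rough estimate of $\mu^*$.
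An error of order $\delta_s$ in the baseline can move the potential by order $\alpha\lambda_s$, which is as large as the entire budget.
After randomization, the error only shifts a bounded density within a fixed interval.
We can then telescope separately at every point of that interval and integrate.

\section{Conclusion}

Sampling observers as a matchable acyclic set gives the optimal private regret for stochastic learning with undirected feedback graphs, including the minimax rate for multi-armed bandits.
For directed graphs, privacy makes the largest acyclic set relevant even when the independence number is one.
We have not determined the rate for horizons shorter than $\alpha\log^2\kappa/\varepsilon$, or whether Theorem~\ref{thm:main} can be attained in polynomial time on every graph.

\end{document}
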